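\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\bX{{\mathbf X}}
\def\bx{{\mathbf x}}
\def\bB{{\mathbf B}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}
\def\sE{{\sf E}}
\def\sP{{\sf P}}
\def\Var{{\sf Var}}
\def\Cov{{\sf Cov}}
\def\KL{{\sf KL}}
\def\bbR{\mathbb R}
\def\rd{{\rm d}}
\def\set{{\cal E}}
\def\cK{{\cal K}}
\def\cC{{\cal C}}

\title{\sf\textbf{A Reverse Ehrhard Inequality for\\ Wasserstein Distributionally Robust Rare Events}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case probability of a convex event over a Wasserstein ball around the standard normal distribution is determined by how the Gaussian measure of the event grows when it is inflated. We ask which growth curves can occur. Ehrhard's inequality bounds their curvature from one side. We prove a bound from the other side, valid in every dimension, and show that the two bounds characterize the rare-event half of these curves up to an additive error of $3$ in the squared inflation radius. Consequently, the worst-case probability $p_*$ over a ball of radius $\delta$ is an explicit function of two nominal moments, up to a relative error of at most $(4+2\log(1/p_*))p_*/\delta^2$. The factor $2$ is optimal, and the conclusion fails without convexity. The formula gives an estimator that uses no change of measure and whose relative error vanishes with $p_*$, uniformly over all convex sets and dimensions.
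\end{abstract}

\section{Introduction}
Rare-event probabilities are hard to compute because they depend on a part of the model that ordinary samples do not visit \citep{AG07}. For the same reason they are sensitive to model error, and it is natural to replace them by their largest values over a set of plausible models. \citet{ACZ26} recently studied the simulation of such a worst-case probability $p_*$ when the target set is convex and the models form a 2-Wasserstein ball around the standard normal distribution. By the duality of \citet{BM19}, $p_*$ is the nominal probability of an inflated target set. \citet{ACZ26} show that the inflated set is again rare, and they design an importance sampler, DRIS, whose relative error vanishes as a fixed set is dilated away from the origin.

In this problem the target set matters only through one function: the nominal probability $p(u)$ of its $u$-neighborhood. We ask \emph{which functions $p(\cdot)$ arise from convex sets} when the dimension is unrestricted. The answer determines how much simulation is needed. If the tail of $p(\cdot)$ can vary independently of its bulk, then the rare event has to be explored. If it cannot, then ordinary samples already determine $p_*$.

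Two constraints are classical. Let $Q(z)$ be the inflation radius at which the probability reaches $\Phi(z)$. Then $Q$ is convex by the inequality of \citet{Ehr83}, and it is 1-Lipschitz by Gaussian isoperimetry. Ehrhard's inequality underlies the comparison of mean and median in \citet{Kwa94} and the variance-sensitive lower-tail bounds of \citet{PV18} and \citet{Val19}; see also \citet{Che23}. The two constraints allow $Q$ to bend sharply just outside the bulk. Even if $Q$ is known near the median, they locate $p_*$ only up to a relative error of order $\sqrt{p_*\log(1/p_*)}$, for a fixed Wasserstein radius.

Two-sided information is available in the bulk. \citet{GNP17} prove a central limit theorem for the squared distance from a Gaussian vector to a convex set, using a second-order Poincar\'e inequality \citep{Cha09}. Their error is additive, and in our regime it is much larger than $p_*$. On the simulation side, the guarantee of \citet{ACZ26} concerns a fixed set in a fixed dimension, and the recent bounds of \citet{WKT26} for nominal rare events depend polynomially on the dimension.

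We prove that there is a third constraint: on $(-\infty,0]$, the function $Q(z)^2-z^2$ is concave up to an additive error of $3$ (Theorem~\ref{thm:reverse}). We also prove that the list is then complete, since every function obeying the constraints is a limit of functions $Q$ of convex sets (Theorem~\ref{thm:converse}). The first result comes from identifying $Q^2$, up to the same error, with the smallest expected squared distance over a relative entropy ball, a quantity of the kind studied by \citet{GX14}. That quantity is the value of a stochastic control problem, and its curvature can be bounded from both sides. The use of control representations to prove Gaussian inequalities is due to \citet{Bor00}; see also \citet{Leh13}.

It follows that the mean and variance of the squared distance to the target set determine $p_*$ up to a relative error of order $p_*\log(1/p_*)$, the square of the order above. We give the formula and show that the leading constant in its error is optimal (Theorems~\ref{thm:moment} and~\ref{thm:optimal}). Substituting sample moments gives an estimator with a finite-sample, dimension-free guarantee (Theorem~\ref{thm:estimator}). To our knowledge, these results are new.

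Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} collects preliminary facts. Section~\ref{sec:main} contains the main results and the estimator, Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclude} discusses limitations. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
Let $\sP_0$ be the standard normal distribution on $\bbR^n$, and let ${\cal W}_2$ be the 2-Wasserstein distance for the Euclidean norm. A \emph{target set} is a nonempty closed convex set $\set\subsetneq\bbR^n$, for any $n\geq1$. For $\delta>0$, its worst-case probability is
\[
p_*=p_*(\set)=\sup\{\sP(\bX\in\set):{\cal W}_2(\sP_0,\sP)\leq\delta\}.
\]
We allow $\set$ to contain the origin, because in high dimension such a set can still be rare. Our interest is in the regime $p_*\ll\delta^2$. It contains the regime of \citet{ACZ26}, where $\delta$ is fixed and $p_*\to0$.

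\begin{example}\label{ex:orthant}
Let $\set=[1,\infty)^n$, the event that each of $n$ risk factors exceeds one standard deviation. Its distance from the origin is $\sqrt n$, while its distance from a typical sample is about $1.39\sqrt n$. For fixed $\delta$ and large $n$, the inflated set in the dual problem contains the origin. DRIS requires the inflation radius to be smaller than the distance from the origin, so it does not apply.
\end{example}

Write $d(\bx,\set)$ for the distance from $\bx$ to $\set$, and let $p(u)=\sP_0(d(\bX,\set)\leq u)$. Let $\Phi$ and $\phi$ be the distribution function and density of a standard normal variable $Z$. The \emph{profile} of $\set$ is
\[
Q(z)=\inf\{u\geq0:p(u)\geq\Phi(z)\},\qquad z\in\bbR.
\]
Thus $Q(Z)$ has the nominal distribution of $d(\bX,\set)$. Our problem is to describe the profiles of target sets on the half-line $z\leq0$, which corresponds to probabilities of at most $1/2$. The description uses the following class.

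\begin{definition}\label{def:admissible}
A function $G:\bbR\to[0,\infty)$ is \emph{admissible} if it is nondecreasing and convex, and $z\mapsto G(z)^2-z^2$ is concave.
\end{definition}

An admissible function satisfies $G(z)^2\leq z^2+O(1+|z|)$. Being convex, it is therefore 1-Lipschitz, so the isoperimetric constraint is included in the definition.

\section{Preliminaries}\label{sec:prelim}
We write $\sE_0$ for expectation under $\sP_0$, $\KL$ for relative entropy, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $x_\pm=\max\{\pm x,0\}$. For a target set, let
\[
D(\bx)=d(\bx,\set)^2,\qquad \mu=\sE_0[D(\bX)],\qquad \sigma^2=\Var_0(D(\bX)).
\]
Both $\mu$ and $\sigma$ are positive. If $\Pi$ is the projection onto $\set$, then $\nabla D(\bx)=2(\bx-\Pi\bx)$, and this gradient is 2-Lipschitz. The functions $d(\cdot,\set)$ and $D$ are convex, and $D(\bx)-\|\bx\|^2$ is concave.

{\sf\textbf{Duality and convexity.}} The cheapest way to put a given mass on $\set$ is to move the nominal mass that is nearest to it. In terms of the profile, this reads as follows.

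\begin{lemma}[\citealp{BM19}; see also Lemma 1 of \citealp{ACZ26}]\label{lem:dual}
If $p_*<1$ and $z_*=\Phi^{-1}(p_*)$, then $\int_{-\infty}^{z_*}Q(z)^2\phi(z)\rd z=\delta^2$. Equivalently,
\[
\delta^2/p_*=\sE[Q(Z)^2\mid Z\leq z_*].
\]
\end{lemma}

The optimal inflation radius is $u_*=Q(z_*)$, and $p_*<1$ holds exactly when $\delta^2<\mu$. Convexity of $\set$ plays no part in this lemma. It enters through the next one, which is Ehrhard's inequality applied to the neighborhoods of $\set$.

\begin{lemma}[\citealp{Ehr83}]\label{lem:ehrhard}
For a target set, $\Phi^{-1}\circ p$ is concave. Hence $Q$ is nondecreasing and convex.
\end{lemma}

{\sf\textbf{From profiles to probabilities.}} For a bounded, continuous, nondecreasing function $F$ on $(-\infty,0]$, define
\begin{equation}\label{eq:pi}
\pi(F)=\max\Big\{\Phi(z):z\leq0,\ \int_{-\infty}^zF(y)\phi(y)\rd y\leq\delta^2\Big\}.
\end{equation}
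Then $p_*=\pi(Q^2)$ whenever $p_*\leq1/2$. An additive error in $Q^2$ causes only a small relative error in $p_*$.

\begin{lemma}[Stability]\label{lem:stability}
If $p_*\leq1/2$, then $p_*/\pi(F)-1$ lies between $0$ and
\[
\frac{p_*}{\delta^2}\,\sE[F(Z)-Q(Z)^2\mid Z\leq z_*].
\]
\end{lemma}

\section{Main Results and Algorithm}\label{sec:main}

\subsection{Characterization of the Profiles}
To each target set we attach the function $G\geq0$ defined by
\begin{equation}\label{eq:G}
G(z)^2=\begin{cases}\inf\{\sE_\sP[D(\bX)]:\KL(\sP\|\sP_0)\leq z^2/2\},&z\leq0,\\ \mu+\sigma z+z^2,&z\geq0.\end{cases}
\end{equation}

\begin{theorem}[Reverse Ehrhard Inequality]\label{thm:reverse}
For every target set, the function $G$ in \eqref{eq:G} is admissible, $(G^2)'(0)=\sigma$, $Q\leq G$ on $\bbR$, and
\begin{equation}\label{eq:main}
G(z)^2-3\leq Q(z)^2\leq G(z)^2\qquad\text{for all }z\leq0.
\end{equation}
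Consequently, $0\leq p_*/\pi(G^2)-1\leq3p_*/\delta^2$ for every $\delta$ such that $p_*\leq1/2$.
\end{theorem}

To explain the name, take $z_0,z_1\leq0$ and $t\in[0,1]$. Lemma~\ref{lem:ehrhard} gives the first inequality below, and Theorem~\ref{thm:reverse} gives the second:
\[
0\leq(1-t)Q(z_0)^2+tQ(z_1)^2-Q\big((1-t)z_0+tz_1\big)^2\leq t(1-t)(z_1-z_0)^2+3.
\]
The error $3$ does not depend on the set, the dimension, or the depth in the tail. In \eqref{eq:main} it cannot be replaced by a number below $1$, since $G(0)^2-Q(0)^2\to1$ for a receding half-space. When $\set$ is the origin, \eqref{eq:main} is a normal approximation to the chi-squared distribution of the type studied by \citet{Wal59}. In the same case, the bound for $z\geq0$ has the form of the deviation inequality of \citet{LM00}.

The next result shows that there is no further constraint.

\begin{theorem}[Converse]\label{thm:converse}
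For every admissible $G$, there are target sets $\set_j\subset\bbR^{n_j}$ whose profiles $Q_j$ converge to $G$ locally uniformly. Moreover, $\|Q_j(Z)^2-G(Z)^2\|_k\to0$ for every $k<\infty$, and $p_*(\set_j)\to\pi(G^2)$ for every $\delta$ such that $\pi(G^2)<1/2$.
\end{theorem}

The proof gives a geometric meaning to admissibility. After an arbitrarily small perturbation, an admissible $G(z)$ is the distance from the point $(z,0)$ to a convex set in the plane. Thus, within the accuracy of Theorem~\ref{thm:reverse}, \emph{every convex robust rare-event problem is equivalent to a planar one with a single Gaussian coordinate}, simultaneously for all $\delta$ with $p_*\leq1/2$.

On the large-deviation scale the additive error disappears, and the characterization becomes exact.

\begin{corollary}\label{cor:scaling}
A real function on $(-\infty,0]$ is a pointwise limit of functions $z\mapsto Q_j(t_jz)/t_j$, where the $Q_j$ are profiles of target sets and $t_j\to\infty$, if and only if it is the restriction of an admissible function.
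\end{corollary}

\subsection{A Two-Moment Formula}
The value and slope of $G^2$ at zero are $\mu$ and $\sigma$, and neither involves a rare event. Admissibility limits what can happen away from zero. Define
\[
F_{\mu,\sigma}(z)=\mu-\frac{\sigma^2}4+\Big(z+\frac\sigma2\Big)_+^2,\qquad\theta=1-\frac{\sigma^2}{4\mu},\qquad\ell_*=\log\frac1{p_*}.
\]

\begin{theorem}[Two-Moment Formula]\label{thm:moment}
For every target set, $0\leq\theta\leq\min\{1,n/(2\mu)\}$ and
\begin{align}
F_{\mu,\sigma}(z)-\theta z^2-3\leq Q(z)^2&\leq F_{\mu,\sigma}(z)&&\text{for all }z\leq0,\label{eq:bracket}\\
|Q(z)^2-\mu-\sigma z|&\leq z^2+6&&\text{for all }z\in\bbR.\label{eq:coupling}
\end{align}
If $p_*\leq1/2$, then
\begin{equation}\label{eq:formula}
0\leq\frac{p_*}{\pi(F_{\mu,\sigma})}-1\leq(4+2\theta\ell_*)\frac{p_*}{\delta^2}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:coupling} is a quantile coupling. It puts $(D(\bX)-\mu)/\sigma$ within $7/\sigma$ of $Z$ in the 1-Wasserstein distance, so $\sigma\to\infty$ alone implies asymptotic normality. The total variation bound of \citet{GNP17} is of order $\sqrt\mu/\sigma^2$ and needs the stronger condition $\sigma^4\gg\mu$.

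The logarithmic term in \eqref{eq:formula} cannot be reduced by choosing another formula, because it is attained between sets whose moments agree asymptotically.

\begin{theorem}[Optimality]\label{thm:optimal}
Fix $\delta>0$ and $\theta_0\in(0,1)$. There are target sets $\set_\rho$ and $\widetilde\set_\rho$, with profiles $Q_\rho$ and $\widetilde Q_\rho$, such that as $\rho\to\infty$:
\begin{enumerate}
\item[(i)] $p_*\to0$ and $\theta\to\theta_0$ for both families;
\item[(ii)] $\|Q_\rho(Z)^2-\widetilde Q_\rho(Z)^2\|_k\to0$ for every $k<\infty$;
\item[(iii)] with $p_*=p_*(\set_\rho)$, we have $p_*/p_*(\widetilde\set_\rho)-1\sim2\theta_0\,p_*\log(1/p_*)/\delta^2$.
\end{enumerate}
\end{theorem}

By (ii), the two families have the same $\mu$, the same $\sigma$, and the same $\|D(\bX)-\mu\|_k$ for every fixed $k$, up to additive errors that tend to zero.

\subsection{An Estimator without Change of Measure}
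Algorithm~\ref{alg:moment} substitutes sample moments into the formula. It uses the point $\bx^*=\Pi\mathbf 0$, which DRIS also needs, to form a control variate. The last step is a scalar root search. With $b=\sigma/2$, the integral in \eqref{eq:pi} is
\[
\int_{-\infty}^zF_{\mu,\sigma}\phi=(\mu-b^2)\Phi(z)+\Big[(1+b^2)\Phi(y)-(y+2b)\phi(y)\Big]_{y=-b}^{y=\max\{z,-b\}}.
\]

\begin{algorithm}[ht]
\caption{Two-moment estimator}\label{alg:moment}
\begin{algorithmic}[1]
\State \textbf{Input:} $N\geq2$, $\bx^*$, and $\delta$
\State Draw $\bX_1,\ldots,\bX_N$ independently from $\sP_0$, and set $D_i=D(\bX_i)$ and $Y_i=2\langle\bx^*,\bX_i\rangle$
\State Let $\widehat\mu$ be the sample mean of $D_i+Y_i$
\State Let $V$ be $4\|\bx^*\|^2$ plus the unbiased sample covariance of $D_i+Y_i$ and $D_i-Y_i$, and set $\widehat\sigma=\sqrt{V_+}$
\State \textbf{Return:} $\widehat p_N=\pi(F_{\widehat\mu,\widehat\sigma})$
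\end{algorithmic}
\end{algorithm}

\begin{theorem}[Uniformly Vanishing Relative Error]\label{thm:estimator}
There are universal constants $C,C'$ such that, for every target set with $p_*\leq\min\{1/2,\delta^2\}$ and every $N\geq2$,
\[
\Big\|\frac{p_*}{\widehat p_N}-1\Big\|_2\leq C\frac{p_*}{\delta^2}\bigg(1+\theta\ell_*+\sqrt{\frac{\min\{n,\mu\}\,\ell_*}N}\bigg)\leq C'\bigg(\frac{p_*\ell_*}{\delta^2}+\sqrt{\frac{p_*\ell_*}{\delta^2N}}\bigg).
\]
\end{theorem}

For fixed $\delta$ and $N$, the last bound tends to zero with $p_*$, however the set and the dimension vary. The estimator is biased, so unlike DRIS it need not converge to $p_*$ when $N\to\infty$ with the set fixed.

\section{Examples}\label{sec:examples}
{\sf\textbf{A fixed set under dilation.}} Let $n$ and $\delta$ be fixed, and let $r=\|\bx^*\|\to\infty$, as in \citet{ACZ26}. The proof of Theorem~\ref{thm:estimator} shows that $r^2\leq\mu\leq r^2+n$ and $\sigma\geq2r$, while $\sigma\leq2\sqrt\mu$ because $\theta\geq0$. Lemma~\ref{lem:dual} and \eqref{eq:coupling} then give
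\[
p_*=\frac{\delta^2}{r^2}\Big(1+(4+o(1))\frac{\sqrt{\log r}}r\Big),
\]
which refines their bound $\liminf r^2p_*\geq\delta^2$. Since $\theta=O(r^{-2})$, the two-moment formula has relative error $O(r^{-2})$. For fixed $N$, Algorithm~\ref{alg:moment} has relative error $O(r^{-2}\sqrt{\log r})$. Their bound on the asymptotic relative standard deviation of DRIS is of order $r^{-1}(\log r)^{-1/2}$.

{\sf\textbf{Many risk factors.}} In Example~\ref{ex:orthant}, we have $\mu=n\alpha_2$ and $\sigma^2=n(\alpha_4-\alpha_2^2)$, where $\alpha_2=2\Phi(1)+\phi(1)$ and $\alpha_4=10\Phi(1)+6\phi(1)$. For $n=10^4$ this gives $\mu\approx19{,}247$, $\sigma\approx248.2$, and $\theta\approx0.20$. With $\delta=0.1$, the formula returns $5.55\times10^{-7}$, and \eqref{eq:formula} bounds its relative error by $0.06\%$. Here $u_*\approx134$ exceeds $r=100$, and the approximation $\delta^2/r^2=10^{-6}$ is too large by $80\%$.

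{\sf\textbf{A non-convex set.}} Let $n=1$ and $\set=\{x:|x|\geq r\}$, so that $d(X,\set)=(r-|X|)_+$. As $r\to\infty$, we have $\mu=r^2+O(r)$ and $\sigma\sim2cr$, where $c=\Var(|Z|)^{1/2}\approx0.60$. Lemma~\ref{lem:dual} gives
\[
\delta^2/p_*=r^2-(4+o(1))r\sqrt{\log r},
\]
whereas the two-moment formula has $4c$ in place of $4$. Its relative error is therefore of order $\sqrt{p_*\ell_*}$, and \eqref{eq:formula} fails without convexity.

\section{Concluding Remarks}\label{sec:conclude}
We have described how the Gaussian measure of a convex rare event can grow under inflation. Up to a bounded error in the squared radius, the possible curves are those allowed by Ehrhard's inequality and one reverse inequality. This is why two nominal moments determine the worst-case probability so accurately. Since \eqref{eq:main} and \eqref{eq:bracket} concern the profile itself, they can also be used for Wasserstein balls of other orders.

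The results have three limitations. First, the relative error bounds are useful only when $p_*$ is small compared with $\delta^2$. This covers the asymptotic regime of \citet{ACZ26}, but our bounds are loose or vacuous at the small radii in their experiments, where importance sampling remains the appropriate tool. Second, we know only that the best constant in \eqref{eq:main} lies between $1$ and $3$. Third, Theorems~\ref{thm:converse} and~\ref{thm:optimal} use sets of unbounded dimension that may contain the origin. We have not determined which profiles occur in a given dimension.

\appendix
\section{Proofs of the Theoretical Results}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Let $m(p)=\sE[F(Z)\mid Z\leq\Phi^{-1}(p)]$, which is continuous and nondecreasing, and write $\pi=\pi(F)$. If $\pi\geq p_*$, then
\[
m(p_*)\leq m(\pi)\leq\delta^2/\pi\leq\delta^2/p_*.
\]
If $\pi<p_*$, then $\pi<1/2$, so the constraint in \eqref{eq:pi} is tight and
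\[
\delta^2/p_*\leq\delta^2/\pi=m(\pi)\leq m(p_*).
\]
In both cases, $\delta^2/\pi-\delta^2/p_*$ lies between $0$ and $m(p_*)-\delta^2/p_*$. Multiply by $p_*/\delta^2$ and use Lemma~\ref{lem:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Put $q=Q^2$, which is nondecreasing and convex by Lemma~\ref{lem:ehrhard}. For $\beta<1/2$, let
\[
\Lambda(\beta)=\log\sE_0[e^{\beta D(\bX)}]=\log\sE[e^{\beta q(Z)}]<\infty.
\]
We use two elementary facts. Since $\sE[e^{\beta q(Z)}]=\sE[e^{\beta q(Z+z)-zZ-z^2/2}]$, Jensen's inequality gives
\begin{equation}\label{eq:shift}
\Lambda(\beta)\geq\beta\,\sE[q(Z+z)]-z^2/2\qquad\text{for all }z\in\bbR.
\end{equation}
Also, for all $a,\kappa\geq0$,
\begin{equation}\label{eq:zero}
\inf_{\lambda>0}(a-\lambda\kappa)^2/\lambda=0.
\end{equation}
The proof has five steps.

\emph{Step 1: A control problem.} In the notation of Lemma~\ref{lem:BD}, define
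\[
J(\bw)=\sE[D(\bB_1+\bar\bw)],\qquad e(a)=\inf\{J(\bw):\|\bw\|_{\cal H}\leq a\}\quad(a\geq0).
\]
Note that $\sE\|\bar\bw\|^2\leq\|\bw\|_{\cal H}^2$. Let $\bv_t=\sE[\nabla D(\bB_1)\mid{\cal F}_t]$. The Clark--Ocone formula states that $D(\bB_1)=\mu+\int_0^1\langle\bv_t,\rd\bB_t\rangle$, so $\|\bv\|_{\cal H}=\sigma$. Since $\bw$ is adapted, $\sE\langle\nabla D(\bB_1),\bar\bw\rangle=\langle\bv,\bw\rangle_{\cal H}$. The convexity of $D$ and the concavity of $D-\|\cdot\|^2$ now yield
\begin{equation}\label{eq:J}
\mu+\langle\bv,\bw\rangle_{\cal H}\leq J(\bw)\leq\mu+\langle\bv,\bw\rangle_{\cal H}+\|\bw\|_{\cal H}^2.
\end{equation}
Using Cauchy--Schwarz on the left and taking $\bw=-a\bv/\sigma$ on the right, we get
\begin{equation}\label{eq:e}
\mu-\sigma a\leq e(a)\leq\mu-\sigma a+a^2.
\end{equation}
Since $e(\sigma/2)\geq0$, this also shows that $\sigma^2\leq4\mu$.

The map $\bw\mapsto\sqrt{J(\bw)}=\|d(\bB_1+\bar\bw,\set)\|_2$ is convex. Hence $\sqrt e$ is convex and nonincreasing, and so is $e$. On the other hand,
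\[
e(a)-a^2=\inf\{J(a\bw)-a^2:\|\bw\|_{\cal H}\leq1\}.
\]
For each such $\bw$, the function $J(a\bw)-a^2\sE\|\bar\bw\|^2$ is concave in $a$, and $\sE\|\bar\bw\|^2\leq1$. Thus $e(a)-a^2$ is an infimum of concave functions and is concave.

\emph{Step 2: Identification of $G$.} By Lemma~\ref{lem:BD},
\begin{equation}\label{eq:laplace}
-\Lambda(-\lambda)=\inf_{b\geq0}\{\lambda e(b)+b^2/2\}\qquad\text{for all }\lambda>0.
\end{equation}
We claim that, for $a\geq0$ and $A\in\bbR$,
\begin{equation}\label{eq:claim}
-\Lambda(-\lambda)\leq\lambda A+a^2/2\ \text{ for all }\lambda>0\quad\Longrightarrow\quad e(a)\leq A.
\end{equation}
Choose $\kappa\geq0$ with $e(b)\geq e(a)-\kappa(b-a)$ for all $b\geq0$; for $a=0$, \eqref{eq:e} allows $\kappa=\sigma$. Then \eqref{eq:laplace} gives $-\Lambda(-\lambda)\geq\lambda e(a)+\lambda\kappa a-\lambda^2\kappa^2/2$. Under the hypothesis of \eqref{eq:claim}, it follows that $e(a)-A\leq(a-\lambda\kappa)^2/(2\lambda)$ for all $\lambda>0$. Now \eqref{eq:zero} proves the claim.

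If $\KL(\sP\|\sP_0)\leq a^2/2$, the Donsker--Varadhan formula shows that $A=\sE_\sP[D(\bX)]$ satisfies the hypothesis of \eqref{eq:claim}. Hence $e(a)\leq G(-a)^2$. Conversely, the same formula and Lemma~\ref{lem:BD} for bounded $f$ show that the law of $\bB_1+\bar\bw$ has relative entropy at most $\|\bw\|_{\cal H}^2/2$. Therefore $G(-a)^2=e(a)$.

By Step 1, $G$ has the properties in Definition~\ref{def:admissible} on $(-\infty,0]$. It has them on $[0,\infty)$ too, because there $G(z)^2=(\mu-\sigma^2/4)+(z+\sigma/2)^2$ with $\mu-\sigma^2/4\geq0$. By \eqref{eq:e}, $G^2$ is differentiable at $0$ with derivative $\sigma$, and $G(0)>0$. The two pieces thus join differentiably, and $G$ is admissible.

\emph{Step 3: $Q\leq G$ on $(-\infty,0]$.} Fix $a\geq0$, and choose $\kappa\geq0$ such that $q(z)\geq q(-a)+\kappa(z+a)$ for all $z$. For $\lambda>0$, this and \eqref{eq:laplace} give
\[
\lambda q(-a)+\lambda\kappa a-\lambda^2\kappa^2/2\leq-\Lambda(-\lambda)\leq\lambda e(a)+a^2/2.
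\]
Hence $q(-a)-e(a)\leq(a-\lambda\kappa)^2/(2\lambda)$, and $q(-a)\leq e(a)$ by \eqref{eq:zero}.

\emph{Step 4: $Q\leq G$ on $(0,\infty)$.} Fix $z>0$, and let $\beta=z/(\sigma+2z)\in(0,1/2)$. By Lemma~\ref{lem:BD} and \eqref{eq:J},
\[
\Lambda(\beta)\leq\sup_{b\geq0}\{\beta(\mu+\sigma b+b^2)-b^2/2\}=\beta G(z)^2-z^2/2,
\]
since the concave quadratic in braces is stationary at $b=z$. By \eqref{eq:shift} and the convexity of $q$, we also have $\Lambda(\beta)\geq\beta q(z)-z^2/2$. Thus $q(z)\leq G(z)^2$.

\emph{Step 5: The lower bound.} Fix $a\geq0$. Since $G(z)^2-z^2$ is concave on $\bbR$, there is $\gamma\in\bbR$ with $G(y-a)^2\leq e(a)+\gamma y+y^2$ for all $y$. Set
\[
g(y)=q(y-a)-e(a)-\gamma y.
\]
This function is convex, and $g(y)\leq y^2$ by Steps 3 and 4. By \eqref{eq:shift} with $\beta=-\lambda$ and $z=-a$, the number $A=\sE[q(Z-a)]$ satisfies the hypothesis of \eqref{eq:claim}. Hence $\sE[g(Z)]\geq0$. Lemma~\ref{lem:convex} gives $g(0)\geq-3$, that is, $q(-a)\geq G(-a)^2-3$.

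This proves \eqref{eq:main}. The last assertion follows from Lemma~\ref{lem:stability}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For $\eta\in(0,1)$, the function $\sqrt{\eta+(1-\eta)G^2}$ is admissible, is at least $\sqrt\eta$, and is $\sqrt{1-\eta}$-Lipschitz. It tends to $G$ locally uniformly as $\eta\to0$. By a diagonal argument, it suffices to prove the first assertion when $G$ satisfies the hypotheses of Lemma~\ref{lem:planar}. Let $\cK$ and $\alpha$ be as in that lemma.

For $j\geq1$, apply Lemma~\ref{lem:flat} with $t=j$ and with $m=m_j$ so large that $R_j\geq j+G(0)$. Call the resulting orthant $\cC_j$, and let $\psi_j=d(\cdot,\cC_j)-R_j$. The function $\psi_j$ is convex and 1-Lipschitz. Define
\[
\set_j=\{(y,\bx')\in\bbR\times\bbR^{m_j}:(y,\psi_j(\bx'))\in\cK\}.
\]
This set is closed and convex, because $\cK$ is closed, convex, and stable under decreasing the second coordinate. The map $(y,\bx')\mapsto(y,\psi_j(\bx'))$ is 1-Lipschitz, so
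\[
d((z,\bx'),\set_j)\geq d((z,\psi_j(\bx')),\cK)\geq G(z)-|\psi_j(\bx')|.
\]
Now suppose that $G(z)\leq R_j$. Move $\bx'$ toward its projection on $\cC_j$ by the distance $(\psi_j(\bx')+G(z)\cos\alpha(z))_+$, which is at most $d(\bx',\cC_j)$. The new point $\bx''$ satisfies $\psi_j(\bx'')\leq-G(z)\cos\alpha(z)$. Hence $(z-G(z)\sin\alpha(z),\bx'')\in\set_j$, and
\[
d((z,\bx'),\set_j)\leq G(z)+|\psi_j(\bx')|.
\]
The two bounds show that $\set_j$ is neither empty nor the whole space. Together with Lemma~\ref{lem:flat}, they also show that $d(\bX,\set_j)-G(X_1)\to0$ in probability. Since $G$ is continuous and nondecreasing, the quantile functions converge, so $Q_j\to G$ pointwise.

Profiles are 1-Lipschitz, so the convergence is locally uniform and $Q_j(z)\leq\sup_iQ_i(0)+|z|$. This bound also holds for the diagonal sequence. For any admissible $G$, dominated convergence therefore gives the convergence in $L^k$, and it gives $\int_{-\infty}^zQ_j^2\phi\to\int_{-\infty}^zG^2\phi$ for every $z$. The limit is strictly increasing wherever it is positive, so Lemma~\ref{lem:dual} yields $p_*(\set_j)\to\pi(G^2)$ when $\pi(G^2)<1/2$.
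\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scaling}]
Admissibility is preserved by the scaling $G\mapsto G(t\,\cdot)/t$ and by pointwise limits. Suppose that $Q_j(t_j\,\cdot)/t_j$ converges on $(-\infty,0]$. The functions $G_j$ from Theorem~\ref{thm:reverse} satisfy $|G_j-Q_j|\leq\sqrt3$ there, so $G_j(t_j\,\cdot)/t_j$ has the same limit. These functions are 1-Lipschitz, and a subsequence converges on all of $\bbR$ to an admissible function.

Conversely, let $G$ be admissible. Theorem~\ref{thm:converse} provides a profile $Q_j$ within $1$ of $jG(\cdot/j)$ on $[-j^2,0]$. Take $t_j=j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
We have seen that $\sigma^2\leq4\mu$, so $0\leq\theta\leq1$. The martingale $\bv$ in the proof of Theorem~\ref{thm:reverse} satisfies $\sE\|\bv_1\|^2=4\mu$. Since conditional expectation minimizes mean squared error,
\[
4\mu-\sigma^2=\int_0^1\sE\|\bv_1-\bv_t\|^2\rd t\leq\int_0^1\sE\|\nabla D(\bB_1)-\nabla D(\bB_t)\|^2\rd t\leq\int_0^14n(1-t)\rd t=2n.
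\]
Hence $\theta\leq n/(2\mu)$.

Let $s=\sigma/(2\sqrt\mu)=G'(0)$, so that $\theta=1-s^2$. The convexity of $G$ gives $G(z)\geq(\sqrt\mu+sz)_+$. The concavity of $G(z)^2-z^2$ and the monotonicity of $G$ give
\[
G(z)^2\leq\min_{y\geq z}(\mu+\sigma y+y^2)=F_{\mu,\sigma}(z).
\]
Furthermore,
\begin{equation}\label{eq:gap}
0\leq F_{\mu,\sigma}(z)-(\sqrt\mu+sz)_+^2\leq\theta z^2,\quad\text{with equality on the right for }z\geq-\sigma/2.
\end{equation}
When $\sqrt\mu+sz\geq0$, the upper bound follows from the identity $\mu+\sigma z+z^2=(\sqrt\mu+sz)^2+\theta z^2$. Otherwise $z<-\sqrt\mu\leq-\sigma/2$, and $F_{\mu,\sigma}(z)=\theta\mu\leq\theta z^2$. Combining these bounds with \eqref{eq:main} proves \eqref{eq:bracket}.

The bound $q(z)\leq\mu+\sigma z+z^2$ holds for all $z$. For $z\leq0$, \eqref{eq:main} and \eqref{eq:e} give $q(z)\geq\mu+\sigma z-3$. For $z>0$, convexity gives
\[
\frac{q(z)-q(0)}z\geq\frac{q(0)-q(-\sqrt3)}{\sqrt3}\geq\sigma-2\sqrt3.
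\]
Thus $q(z)\geq\mu+\sigma z-3-2\sqrt3z\geq\mu+\sigma z-z^2-6$, which proves \eqref{eq:coupling}.

Finally, let $a=-z_*\geq0$. The standard bounds $a\phi(a)/(1+a^2)\leq\Phi(-a)\leq e^{-a^2/2}/2$ imply
\begin{equation}\label{eq:mills}
\sE[Z^2\mid Z\leq z_*]=1+\frac{a\phi(a)}{\Phi(-a)}\leq2+a^2\leq1+2\ell_*.
\end{equation}
Now \eqref{eq:formula} follows from \eqref{eq:bracket} and Lemma~\ref{lem:stability}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $s=\sqrt{1-\theta_0}$. For large $\rho$, put $M=\log\log\rho$ and $\rho'=\rho-sM$. Define $G(z)=(\rho+sz)_+$ and
\[
\widetilde G(z)^2=\begin{cases}G(z)^2,&z\geq-M,\\ \theta_0\rho'^2+(z+M+s\rho')_+^2,&z\leq-M.\end{cases}
\]
The two pieces have the same value $\rho'^2$ and the same slope $2s\rho'$ at $-M$, so both $G$ and $\widetilde G$ are admissible. By \eqref{eq:gap} with $(\mu,\sigma)=(\rho'^2,2s\rho')$,
\begin{equation}\label{eq:pair}
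0\leq\widetilde G(z)^2-G(z)^2\leq\theta_0(z+M)_-^2,
\end{equation}
with equality on the right for $z\geq-M-s\rho'$. Since $M\to\infty$, we get $\|\widetilde G(Z)^2-G(Z)^2\|_k\to0$ for every $k$. Both $G(Z)^2$ and $\widetilde G(Z)^2$ have mean asymptotic to $\rho^2$ and standard deviation asymptotic to $2s\rho$.

Write $\pi(G^2)=\Phi(\zeta)$ and $\pi(\widetilde G^2)=\Phi(\tilde\zeta)$. Both functions are 1-Lipschitz and equal $\rho$ at zero. Hence the integrals of $G^2\phi$ and $\widetilde G^2\phi$ over $(-\infty,z]$ are $(1+o(1))\rho^2\Phi(z)$, uniformly for $-\sqrt\rho\leq z\leq0$. It follows that $\Phi(\zeta)\sim\Phi(\tilde\zeta)\sim\delta^2/\rho^2$ and $\zeta\sim\tilde\zeta\sim-2\sqrt{\log\rho}$. Subtracting the equations that define $\zeta$ and $\tilde\zeta$ gives
\[
\int_{\tilde\zeta}^{\zeta}G^2\phi=\int_{-\infty}^{\tilde\zeta}(\widetilde G^2-G^2)\phi.
\]
The left side is asymptotic to $\rho^2(\Phi(\zeta)-\Phi(\tilde\zeta))$. Since $M\ll|\tilde\zeta|\ll s\rho'$, \eqref{eq:pair} shows that the right side is asymptotic to $\theta_0\tilde\zeta^2\Phi(\tilde\zeta)$. Therefore
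\[
\frac{\pi(G^2)}{\pi(\widetilde G^2)}-1\sim\frac{\theta_0\tilde\zeta^2}{\rho^2}\sim\frac{2\theta_0}{\delta^2}\,\pi(G^2)\log\frac1{\pi(G^2)}.
\]
By Theorem~\ref{thm:converse}, we can choose $\set_\rho$ with $\|Q_\rho(Z)^2-G(Z)^2\|_{\lceil\rho\rceil}\leq1/\rho$ and $|p_*(\set_\rho)/\pi(G^2)-1|\leq\rho^{-3}$. Choose $\widetilde\set_\rho$ for $\widetilde G$ in the same way. These sets satisfy (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Here $C$ denotes a universal constant that may change from line to line. Let $r=\|\bx^*\|$, $D=D(\bX)$, $Y=2\langle\bx^*,\bX\rangle$, and $\bar n=\min\{n,\mu\}$. Lemma~\ref{lem:dual} gives $\mu\geq\delta^2/p_*\geq1$, so $\bar n\geq1$.

The function $T(\bx)=D(\bx)-r^2+2\langle\bx^*,\bx\rangle$ is the difference between $D(\cdot)$ and its tangent plane at the origin. Hence $0\leq T(\bx)\leq\|\bx\|^2$, and $0\leq\sE_0[T]=\mu-r^2\leq\bar n$. A nonnegative function with a 2-Lipschitz gradient satisfies $\|\nabla T\|^2\leq4T$, so $\sqrt T$ is 1-Lipschitz. By Gaussian concentration, $\|\sqrt T-\sE_0\sqrt T\|_8\leq C$, and therefore
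\begin{equation}\label{eq:T}
\|D+Y-\mu\|_4=\|T-\sE_0T\|_4\leq C\sqrt{\bar n}.
\end{equation}
In particular, $\|\widehat\mu-\mu\|_2\leq C\sqrt{\bar n/N}$.

Every $\bx\in\set$ satisfies $\langle\bx,\bx^*\rangle\geq r^2$. Gaussian integration by parts thus gives
\[
\Cov(D,Y)=4\,\sE_0\langle\bX-\Pi\bX,\bx^*\rangle\leq-4r^2.
\]
Since $\Var(Y)=4r^2$, it follows that $\sigma\geq2r$. Together with \eqref{eq:coupling}, this yields $\|D\pm Y-\mu\|_4\leq C(\sigma+1)$.

The statistic $V$ is unbiased for $\sigma^2$. A sample covariance is a U-statistic of order two, so its variance is at most $2/N$ times the second moment of its kernel. With \eqref{eq:T}, we obtain
\[
\|V-\sigma^2\|_2\leq\sqrt{8/N}\,\|D+Y-\mu\|_4\|D-Y-\mu\|_4\leq\frac{C(\sigma+1)\min\{\sqrt{\bar n},\sigma+1\}}{\sqrt N}.
\]
If $\sigma\geq1$, then $|\widehat\sigma-\sigma|\leq|V-\sigma^2|/\sigma$ gives $\|\widehat\sigma-\sigma\|_2\leq C\sqrt{\bar n/N}$. If $\sigma<1$, then $\theta\geq3/4$, and $|\widehat\sigma-\sigma|^2\leq|V-\sigma^2|$ gives $\|\widehat\sigma-\sigma\|_2\leq C\theta$.

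For $z\leq0$ we have $F_{\mu,\sigma}(z)=\min_{z\leq y\leq0}(\mu+\sigma y+y^2)$, and likewise for $(\widehat\mu,\widehat\sigma)$. With \eqref{eq:bracket}, this implies
\[
|F_{\widehat\mu,\widehat\sigma}(z)-Q(z)^2|\leq|\widehat\mu-\mu|+|\widehat\sigma-\sigma||z|+\theta z^2+3.
\]
The first inequality of the theorem follows from Lemma~\ref{lem:stability}, \eqref{eq:mills}, and $\ell_*\geq\log2$.

For the second, \eqref{eq:main} and the Lipschitz property of $G$ give $\sqrt\mu\leq Q(z)+\sqrt3+|z|$ for $z\leq0$. Taking $L^2$ norms conditionally on $Z\leq z_*$ yields $\sqrt{\bar n}\leq\sqrt\mu\leq\delta/\sqrt{p_*}+C\sqrt{\ell_*}$. Substituting this into the first inequality completes the proof.
\end{proof}

\section{Technical Lemmas}

The first lemma is the variational formula of \citet{BD98} and \citet{Bor00}, under the integrability conditions of \citet{HW22}.

\begin{lemma}\label{lem:BD}
Let $(\bB_t)_{t\in[0,1]}$ be a standard Brownian motion in $\bbR^n$ with augmented filtration $({\cal F}_t)$. Let $\cal H$ be the Hilbert space of progressively measurable $\bbR^n$-valued processes $\bw$ with $\|\bw\|_{\cal H}^2=\sE\int_0^1\|\bw_t\|^2\rd t<\infty$, and write $\bar\bw=\int_0^1\bw_t\rd t$. If $f:\bbR^n\to\bbR$ is measurable and both $f(\bB_1)$ and $e^{f(\bB_1)}$ are integrable, then
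\[
\log\sE[e^{f(\bB_1)}]=\sup_{\bw\in\cal H}\big\{\sE[f(\bB_1+\bar\bw)]-\|\bw\|_{\cal H}^2/2\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:convex}
If $g:\bbR\to\bbR$ is convex, $g(y)\leq y^2$ for all $y$, and $\sE[g(Z)]\geq0$, then $g(0)\geq-3$.
\end{lemma}
\begin{proof}
The function $g$ is locally Lipschitz, and $g$ and $g'$ grow at most polynomially. Gaussian integration by parts gives $\sE[Zg'(Z)]=\sE[(Z^2-1)g(Z)]$. By convexity, $g(0)\geq g(Z)-Zg'(Z)$ almost surely. Taking expectations,
\[
g(0)\geq2\sE[g(Z)]-\sE[Z^2g(Z)]\geq-\sE[Z^4]=-3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:planar}
Let $G$ be admissible, with $\inf G>0$ and Lipschitz constant less than $1$. Then $G$ is differentiable; put $\alpha=\arcsin G'$. There is a closed convex set $\cK\subset\bbR^2$, stable under decreasing the second coordinate, such that for all $z$,
\[
d((z,0),\cK)=G(z)\qquad\text{and}\qquad P(z):=\big(z-G(z)\sin\alpha(z),\,-G(z)\cos\alpha(z)\big)\in\cK.
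\]
\end{lemma}
\begin{proof}
Since $G^2$ is convex and $G(z)^2-z^2$ is concave, $G^2$ has a Lipschitz derivative. Hence $G$ is differentiable, and $\alpha$ is nonnegative, nondecreasing, and locally Lipschitz, with $\cos\alpha>0$. The inequality $(G^2)''\leq2$ becomes $G\alpha'\leq\cos\alpha$ almost everywhere. Define
\[
A_t(y,w)=G(t)+(y-t)\sin\alpha(t)+w\cos\alpha(t),\qquad\cK=\bigcap_{t\in\bbR}\{A_t\leq0\}.
\]
This set is closed, convex, and stable under decreasing $w$. For fixed $t$, the function
\[
z\mapsto A_t(P(z))=G(t)+(z-t)\sin\alpha(t)-G(z)\cos(\alpha(z)-\alpha(t))
\]
vanishes at $z=t$. Almost everywhere, its derivative is
\[
-\sin(\alpha(z)-\alpha(t))\,\big(\cos\alpha(z)-G(z)\alpha'(z)\big),
\]
which is nonnegative for $z<t$ and nonpositive for $z>t$. Thus $A_t(P(z))\leq0$ for all $t$ and $z$. So $P(z)\in\cK$, and $d((z,0),\cK)\leq G(z)$. The reverse inequality holds because $A_z$ is 1-Lipschitz, is nonpositive on $\cK$, and equals $G(z)$ at $(z,0)$.
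\end{proof}

\begin{lemma}\label{lem:flat}
Let $t>0$, $\cC=(-\infty,t]^m$, and $R^2=m\,\sE[(Z-t)_+^2]$. If $\bX'$ is standard normal in $\bbR^m$, then $\sE[(d(\bX',\cC)-R)^2]\leq12/t^2$.
\end{lemma}
\begin{proof}
Let $a_k=\sE[(Z-t)_+^k]$. Gaussian integration by parts gives $a_{k+1}+ta_k=ka_{k-1}$ for $k\geq2$, so $a_4\leq4a_3/t\leq12a_2/t^2$. The variable $d(\bX',\cC)^2=\sum_i(X_i'-t)_+^2$ has mean $R^2=ma_2$ and variance at most $ma_4$. Since $|x-R|\leq|x^2-R^2|/R$ for $x\geq0$, the expectation in question is at most $a_4/a_2$.
\end{proof}

\end{document}
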